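# BOUNDARY CONTINUITY IN INVERSE SUMS OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ and $G$ be maximal monotone operators in $\mathbb R^n$, with $F^{-1}$ strictly monotone. Robinson split the inverse of $F+G$ by means of a single-valued function $\Phi$, and proved that $\Phi$ is continuous on the interior of $Y=\operatorname{im}(F+G)$. We carry this theorem to the boundary. If $Y$ is closed, the same hypotheses force continuity at a point in exactly four cases: the point is relatively interior; $Y$ has dimension at most two; the point is extreme; or the point lies inside a bounded edge and $Y$ is polyhedral there. If $F$ is a subdifferential or has a strongly monotone inverse, we find the exact criterion for every $Y$, closed or not. We apply it to monotone complementarity problems over cones.

AMS Subject Classifications: 47H05, 52A20, 90C31, 90C33.

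Key Words: Monotone operators, dual solutions, boundary continuity, polyhedral cones

## SIGNIFICANCE AND EXPLANATION

A generalized equation containing the sum of two monotone operators can often be replaced by two simpler ones, linked by a function of the right-hand side. Under the hypotheses above, this function is known to be continuous wherever the solution set is nonempty and bounded. At right-hand sides on the boundary of solvability the solution set is unbounded, and the function can jump.

Here we give conditions that exclude such jumps and that involve only the shape of the set of solvable right-hand sides. When this set is closed, or when the first operator is of one of two common types, we show that no weaker condition on the shape will do.

## 1. INTRODUCTION.

This paper concerns the dependence on $y$ of the generalized equation $y\in F(x)+G(x)$, where $F$ and $G$ are maximal monotone in $\mathbb R^n$ and $F^{-1}$ is strictly monotone. Robinson [14, Prop. 1] showed that $F$ takes one value $\Phi(y)$ at all solutions, and that

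$$(F+G)^{-1}(y)=F^{-1}(\Phi(y))\cap G^{-1}(y-\Phi(y)).\tag{1.1}$$

His main theorem [14, Th. 2] states that $\Phi$ is continuous on the interior of $Y:=\operatorname{im}(F+G)$.

On the boundary of $Y$, continuity can fail for quite simple data. In $\mathbb R^3$ let $F(x)=(0,x_2,0)$, and let $G$ be the normal cone operator of $\{x\mid x_1^2\le x_2x_3,\ x_2\ge0,\ x_3\ge 0\}$. For $t\ne0$ the point $(2/t,1,4/t^2)$ solves the problem with $y=(t,0,-t^2/4)$. Hence $\Phi(y)=(0,1,0)$, although $\Phi(0)=0$.

In Section 2 we prove continuity at several kinds of boundary points, with no further assumption on the operators. We then prove it at more points when $F$ is a subdifferential or $F^{-1}$ is strongly monotone. In Section 3 we show that the first result is exact for closed $Y$ and the second for all $Y$: whenever the conditions fail, some pair of the kind considered has image $Y$ and has $\Phi$ discontinuous at the given point. For general $F$ and nonclosed $Y$ we claim only sufficiency. Section 4 treats complementarity problems.

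In later terminology, $\Phi(y)$ is the dual solution of Attouch and Théra [1]. Formula (1.1) was established for paramonotone pairs, with the right-hand side fixed, in [2]. The generalized resolvents of [3] and [11] are closely related to $\Phi$, but there $Y$ is the whole space. The nearest boundary results that we know concern function values: all closed convex functions on an $F_\sigma$ convex set are continuous at a point if and only if the set is polyhedral there (Gale, Klee and Rockafellar [8], Howe [9], Ernst [7]). For $\Phi$, under Robinson's hypotheses, polyhedrality turns out to be neither necessary nor sufficient.

We write $N_C$ for the normal cone operator of a convex set $C$, $\operatorname{bd}C$ for its boundary, and $K^\circ$ for the polar of a cone $K$. A set $Y$ is *nearly convex* if $\operatorname{cl}Y$ is convex and $\operatorname{ri}\operatorname{cl}Y\subset Y$. We let $K(Y,y_0)$ be the convex cone generated by $Y-y_0$, with no closure taken, and call $Y$ *polyhedral at* $y_0$ if this cone is polyhedral, that is, finitely generated. Continuity of $\Phi$ always means continuity relative to $Y$. For standard facts on convex sets and monotone operators, see [5], [16] and [17, Ch. 12].

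## 2. CONTINUITY AT BOUNDARY POINTS OF THE IMAGE.

Call $(F,G)$ *admissible* if both operators are maximal monotone, $F^{-1}$ is strictly monotone, and the *image* $Y=\operatorname{im}(F+G)$ is nonempty. As shown in [14, Sec. 2], $F$ is then single-valued and its domain is open. It follows that $F$ is continuous on its domain and that $F+G$ is maximal monotone. Thus $Y$ is nearly convex and, being a projection of a closed set, is of type $F_\sigma$.

We shall need the intersection of the half-spaces that support $Y$ at its own points:

$$\hat Y:=\{z\mid \langle d,z-y\rangle\le0\text{ whenever }y\in Y,\ d\in N_{\operatorname{cl}Y}(y)\}.$$

This closed convex set contains $Y$, and equals $Y$ if $Y$ is closed. Our starting point is that a normal to $Y$ is also normal to the images of $F$ and $G$ separately.

**PROPOSITION 1:** *Let $(F,G)$ be admissible, $y\in(F+G)(x)$, and $d\in N_{\operatorname{cl}Y}(y)$. Then $y\in(F+G)(x+d)$, and for all $w\in\operatorname{im}F$ and $u\in\operatorname{im}G$,*

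$$\langle d,w-\Phi(y)\rangle\le0,\qquad\langle d,u-(y-\Phi(y))\rangle\le0 .$$

*Consequently $\operatorname{im}F+\operatorname{im}G\subset\hat Y$.*

PROOF: For $t\ge0$ the pair $(x+td,y)$ is monotonically related to the graph of $F+G$, so it belongs to that graph. Hence $F(x+td)=\Phi(y)$ and $y-\Phi(y)\in G(x+td)$. If $w=F(x')$, then $\langle x+td-x',\Phi(y)-w\rangle\ge0$. Letting $t\to\infty$ gives the first inequality, and the second is obtained in the same way from $G$. Their sum gives the last assertion. ∎

To study a point $y_0\in Y$, we translate the graphs of $F$ and $G$ so that

$$y_0=0,\qquad F(0)=0\in G(0).$$

Put $K:=K(Y,0)$ and $L:=\operatorname{span}Y$. By Proposition 1, $\operatorname{im}F$ and $\operatorname{im}G$ both lie in $\hat Y$ and in $\operatorname{cl}K\subset L$. Also, $L^\perp$ consists of normals to $Y$, so each $y\in Y$ has a solution $x(y)\in L$.

If $\Phi$ is discontinuous at $0$, there are $y_k\to0$ in $Y$, a number $\varepsilon>0$ and a unit vector $v$ such that $w_k:=\Phi(y_k)$ satisfies

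$$\|w_k\|\ge\varepsilon,\qquad w_k/\|w_k\|\to v.\tag{2.1}$$

Write $x_k:=x(y_k)$, $u_k:=y_k-w_k$ and $\delta_k:=\langle x_k,y_k\rangle$. Monotonicity gives

$$\langle x_k,w_k\rangle\ge0,\qquad\langle x_k,u_k\rangle\ge0,\qquad\langle x_k,w_k\rangle+\langle x_k,u_k\rangle=\delta_k,\tag{2.2}$$

$$\langle x_k,z\rangle\le\delta_k+\langle x(z),z-y_k\rangle\quad\text{for each }z\in Y.\tag{2.3}$$

The solutions $x_k$ are necessarily unbounded. The next lemma supplies a substitute for compactness.

**LEMMA 2:** *Suppose that (2.1) holds. Then:*

*(i) $\|x_k\|\to\infty$.*

*(ii) Any closed convex set containing $0$ and all $w_k$ and $u_k$ contains $\pm\varepsilon v$.*

*(iii) If $K+\mathbb Rv$ is polyhedral, then $\delta_k\to0$ and $\langle x_k,v\rangle\to0$.*

PROOF: If a subsequence of $\{x_k\}$ converged to $x$, then $0\in(F+G)(x)$ by closedness. Along it we would have $w_k=F(x_k)\to F(x)=\Phi(0)=0$, contrary to (2.1). This proves (i).

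A set as in (ii) contains $\varepsilon w_k/\|w_k\|$ and $\varepsilon u_k/\|w_k\|$, which tend to $\varepsilon v$ and $-\varepsilon v$.

For (iii), the cone $Q:=K+\mathbb Rv$ is generated by $\pm v$ and finitely many points $z_i\in Y$. By (2.3) there is $c>0$ with $\langle x_k,z_i\rangle\le\delta_k+c$ for all $i$ and $k$. Each $z\in Q$ is a non-negative combination of linearly independent generators. The sum of its coefficients is then at most $c'\|z\|$, with $c'$ independent of $z$. Therefore

$$\langle x_k,z\rangle\le c'\|z\|\beta_k\quad(z\in Q),\qquad \beta_k:=|\langle x_k,v\rangle|+\delta_k+c .$$

Since $Q$ is closed, it contains $\operatorname{cl}K$. It thus contains the vectors $y_k$, $w_k/\|w_k\|-v$ and $u_k/\|w_k\|+v$, all of which tend to zero. Substituting these for $z$ and using (2.2), we get

$$\delta_k\le o(1)\beta_k,\qquad-\langle x_k,v\rangle\le o(1)\beta_k,\qquad\langle x_k,v\rangle\le o(1)\beta_k .$$

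So $0\le\beta_k-c\le o(1)\beta_k$, and $\beta_k\to c$, as required. ∎

We can now state the main result. Its case (a) already contains Robinson's theorem.

**THEOREM 3:** *Let $(F,G)$ be admissible with image $Y$, let $y_0\in Y$, and let $E$ be the face of $\hat Y$ having $y_0$ in its relative interior. Then $\Phi$ is continuous at $y_0$ in each of the following cases:*

*(a) $y_0\in\operatorname{ri}Y$;*

*(b) $\dim Y\le2$;*

*(c) $E=\{y_0\}$;*

*(d) $E$ is a bounded one-dimensional face contained in $Y$, and $Y$ is polyhedral at $y_0$.*

*Conversely, let $Y$ be any closed convex set (so that $\hat Y=Y$), and suppose that none of (a)–(d) holds at $y_0\in Y$. Then there is an admissible pair with image $Y$ for which $\Phi$ is discontinuous at $y_0$.*

PROOF: The converse is proved in Section 3. Here we normalize as above, assume (2.1), and reach a contradiction in each case.

By Lemma 2(i) we may suppose that $x_k/\|x_k\|$ converges to a unit vector $d\in L$. Dividing (2.3) by $\|x_k\|$ shows that $d$ is normal to $Y$ at $0$. This is impossible in case (a).

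In case (b), Proposition 1 gives $\langle d,w_k\rangle\le0$, $\langle d,u_k\rangle\le0$, and $F(rd)=0$ for $r\ge0$. Write $x_k=r_kd+p_k$ with $p_k\in L\cap d^\perp$. For large $k$ we have $r_k>0$, and then $p_k\ne0$ because $w_k\ne0$. By (2.2),

$$\langle p_k,w_k\rangle\ge-r_k\langle d,w_k\rangle\ge0,\qquad\langle p_k,u_k\rangle\ge-r_k\langle d,u_k\rangle\ge0 .$$

The vectors $d$ and $p_k$ form an orthogonal basis of $L$, and in this basis corresponding coordinates of $w_k$ and $u_k$ never have opposite signs. Thus $\|w_k\|\le\|w_k+u_k\|=\|y_k\|\to0$, a contradiction.

Lemma 2(ii) gives $\pm\varepsilon v\in\hat Y$, so $\pm\varepsilon v\in E$. This excludes case (c).

In case (d) it follows that $E=\hat Y\cap\mathbb Rv=\{sv\mid\alpha\le s\le\beta\}$, with $\alpha<0<\beta$. Since $E\subset Y$, we have $K+\mathbb Rv=K$, and Lemma 2(iii) applies. We shall show that $\Phi$ vanishes from $0$ to the endpoint $\beta v$.

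Let $0\le s\le\beta$. The points $\Phi(sv)$ and $sv-\Phi(sv)$ lie in $\hat Y$ and their midpoint lies in $E$, so both lie in $E$. Write $\Phi(sv)=\omega(s)v$ and $\xi(s):=\langle x(sv),v\rangle$. For the increments between two values of $s$, monotonicity of $F$ and $G$ gives

$$\Delta\xi\,\Delta\omega\ge0,\qquad\Delta\xi\,(\Delta s-\Delta\omega)\ge0 .$$

If $\Delta\xi=0$, then $\Delta\omega=0$ because $F^{-1}$ is strictly monotone. So $\Delta\omega$ always lies between $0$ and $\Delta s$. Hence $\omega$ is continuous and non-negative, with $\omega(0)=0$.

Suppose that $\omega(s)>0$. Comparison with $F(0)=0$ gives $\xi(s)>0$. By (2.2) and Lemma 2(iii),

$$0\le\langle x_k-x(sv),\,w_k-\omega(s)v\rangle=o(1)-\|w_k\|\big(\xi(s)+o(1)\big)+\omega(s)\xi(s),$$

so that $\omega(s)\ge\varepsilon$. Continuity now forces $\omega\equiv0$.

In particular $\beta v\in\operatorname{im}G$, so $\beta v+w_k\in\hat Y$ by Proposition 1. By convexity $\beta v+\varepsilon w_k/\|w_k\|\in\hat Y$, and in the limit $(\beta+\varepsilon)v\in\hat Y$. This contradicts the definition of $\beta$. ∎

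Thus $\Phi$ is continuous on all of $Y$ if $n\le2$, or if $Y$ is closed and strictly convex. If $Y$ is a cube in $\mathbb R^3$, then $\Phi$ must be continuous at the vertices and at all points of the edges, but it can be discontinuous at any prescribed point inside a facet.

The proof of (a) also gives nontangential continuity at *every* point of $Y$: we have $\Phi(y_k)\to\Phi(y_0)$ whenever $y_k\to y_0$ in $Y$ and the unit vectors along $y_k-y_0$ stay in a compact subset of $\operatorname{ri}K(Y,y_0)$. Indeed, under (2.1) a cluster point $e$ of these vectors would satisfy $\langle d,e\rangle<0$, whereas $\delta_k\ge0$ gives $\langle d,e\rangle\ge0$.

The principal examples of $F$ in [14] are gradients with strongly monotone inverses. Either of these two properties leads to a different criterion, which is exact whether or not $Y$ is closed.

**THEOREM 4:** *Let $Y\subset\mathbb R^n$ be nearly convex and of type $F_\sigma$ (as every image is), and let $y_0\in Y$. The following are equivalent:*

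*(i) $\Phi$ is continuous at $y_0$ for every admissible pair with image $Y$ in which $F$ is the subdifferential of a closed proper convex function or $F^{-1}$ is strongly monotone.*

*(ii) $\Phi$ is continuous at $y_0$ for every admissible pair with image $Y$ in which $F$ and $G$ are Lipschitz continuous gradients of convex functions on $\mathbb R^n$.*

*(iii) $K(Y,y_0)+\mathbb Rv$ is polyhedral for every $v\ne0$ such that $y_0\pm v\in\operatorname{cl}Y$.*

*For closed $Y$, (iii) means that $y_0$ is an extreme point of $Y$ or that $Y$ is polyhedral at $y_0$.*

PROOF: The last assertion holds because $y_0\pm v\in Y$ implies $\mathbb Rv\subset K(Y,y_0)$. Clearly (i) implies (ii), and we show in Section 3 that (ii) implies (iii).

To pass from (iii) to (i), normalize as before. We first check two properties of $F$:

$$\inf_{x\in\operatorname{dom}F}\langle x-\bar x,F(x)-\bar w\rangle>-\infty\quad\text{for }\bar x\in\operatorname{dom}F,\ \bar w\in\operatorname{im}F,\tag{2.4}$$

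$$\langle x_k,F(x_k)\rangle\to0\quad\text{implies}\quad F(x_k)\to0.\tag{2.5}$$

Suppose $F^{-1}$ is strongly monotone with modulus $\mu$. Then (2.5) is immediate. If $\bar w=F(x')$, the expression in (2.4) is at least $\mu r^2-\|x'-\bar x\|r$, where $r=\|F(x)-\bar w\|$, so it is bounded below.

Suppose instead that $F=\partial f$. By Fenchel's inequality the expression in (2.4) is at least $\langle\bar x,\bar w\rangle-f(\bar x)-f^*(\bar w)$. Also $f^*(F(x_k))-f^*(0)\le\langle x_k,F(x_k)\rangle$. The minimum set of $f^*$ is $\partial f(0)=\{0\}$, so every minimizing sequence for $f^*$ tends to $0$ [16, Cor. 27.2.2]. This gives (2.5).

Next we use the argument of Brézis and Haraux [6] to show that

$$\operatorname{im}F+G(\bar x)\subset\operatorname{cl}Y\quad\text{for each }\bar x\in\operatorname{dom}F.\tag{2.6}$$

If $z$ belongs to the left side, then (2.4) and the monotonicity of $G$ give a constant $c$ with $\langle x-\bar x,y-z\rangle\ge-c$ on the graph of $F+G$. For $\lambda>0$ choose $(x_\lambda,y_\lambda)$ in this graph with $\lambda x_\lambda+y_\lambda=z$. Then $\|\lambda x_\lambda\|^2\le\lambda(c+\|\bar x\|\,\|\lambda x_\lambda\|)$, so $y_\lambda\to z$ as $\lambda\downarrow0$.

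Now assume (2.1). By (2.6), $w_k$ and $u_k$ lie in $\operatorname{cl}Y$, so $\pm\varepsilon v\in\operatorname{cl}Y$ by Lemma 2(ii). Condition (iii) and Lemma 2(iii) give $\delta_k\to0$. Then (2.2) and (2.5) give $w_k\to0$, a contradiction. ∎

## 3. CONSTRUCTION OF DISCONTINUITIES.

In this section we prove the two converses. We may translate or dilate $Y$, since we can add a constant to $G$ or multiply both operators by a positive number. We may also assume that $Y$ has interior points: a pair constructed on a subspace extends to $\mathbb R^n$, with the same image and the same $\Phi$, by composition with the orthogonal projector.

For a closed convex set $C\ne\mathbb R^n$ with interior points, let $\theta(w)$ be the distance from $w\in C$ to $\operatorname{bd}C$. This function is continuous and concave on $C$. If $b\in\operatorname{bd}C$, $\nu$ is a unit vector in $N_C(b)$, $c\in\operatorname{int}C$ and $0\le t\le1$, then

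$$\theta(w)\le\langle\nu,b-w\rangle,\qquad\theta(b+t(c-b))\ge t\theta(c).\tag{3.1}$$

As in the converse results of [7, 8, 9], we use a failure of polyhedrality to build a convex function that is very steep near one point. The linear functions needed for this come from the following lemma.

**LEMMA 5:** *Let $Q\subset\mathbb R^n$ be a convex cone that contains $0$ and is not polyhedral. There are vectors $d_k$ such that each $\langle d_k,\cdot\rangle$ is positive somewhere on $Q$, while for each $z\in Q$ one has $\langle d_k,z\rangle\le0$ for all large $k$.*

PROOF: Suppose first that $\operatorname{cl}Q$ is polyhedral. Some point of $(\operatorname{cl}Q)\setminus Q$ lies in the relative interior of a face $D=(\operatorname{cl}Q)\cap d^\perp$, where $d\in Q^\circ$. The convex cone $Q\cap D$ is then not dense in $D$. So there is $g$ such that $\langle g,\cdot\rangle$ is non-positive on $Q\cap D$ and positive somewhere on $D$. The vectors $d_k:=d+g/k$ have the required properties.

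Otherwise, after factoring out the lineality space, $\operatorname{cl}Q$ has a compact base $B=\{z\in\operatorname{cl}Q\mid\langle m,z\rangle=1\}$ that is not a polytope. By Straszewicz's theorem [16, Th. 18.6], $B$ has infinitely many exposed points. Choose a sequence of them having pairwise disjoint neighborhoods $U_k$, and let $g_k$ expose the $k$th. By compactness there is $\alpha_k$ such that $\{z\in B\mid\langle g_k,z\rangle>\alpha_k\}$ is nonempty and contained in $U_k$. Take $d_k:=g_k-\alpha_km$. Each $\langle d_k,\cdot\rangle$ is positive somewhere on $\operatorname{cl}Q$, hence somewhere on $Q$, and at any given point of $Q$ at most one of them is positive. ∎

PROOF OF THEOREM 4 (conclusion): Let $y_0=0$ and $C=\operatorname{cl}Y$. Suppose that $v\ne0$, that $\pm v\in C$, and that $Q:=K(Y,0)+\mathbb Rv$ is not polyhedral. Then $0\in\operatorname{bd}C$. We shall first construct a convex function that is subdifferentiable exactly on $Y$, then obtain from it a pair with image $2Y$, and finally exhibit the discontinuity. (For other constructions with prescribed subdifferential domains, see [13].)

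Put $q:=\frac12\|\cdot\|^2$, and write $Y\cap\operatorname{bd}C$ as the union of an increasing sequence of compact sets $D_m$. Let $\varphi$ be $+\infty$ outside $C$. On $C$ let it be the supremum of $q-\min\{1,\sqrt\theta\}$ and of the affine functions

$$w\mapsto q(w)-q(w-b)+m\langle\nu,w-b\rangle\qquad(m\ge1,\ b\in D_m,\ \nu\in N_C(b),\ \|\nu\|=1).\tag{3.2}$$

Then $\varphi$ is closed and convex, $q-1\le\varphi\le q$ on $C$, and $\varphi=q$ on $\operatorname{bd}C$. The function (3.2) supports $\varphi$ at $b$, so $\varphi$ is subdifferentiable throughout $Y$.

Let $b'\in C\setminus Y$, $c\in\operatorname{int}C$ and $w_t:=b'+t(c-b')$. Fix an integer $M$. For small $t>0$ we have

$$\varphi(w_t)\le q(w_t)-Mt\theta(c).$$

This bound follows from (3.1) for the first function in the supremum and for the functions (3.2) with $m>M$. For $m\le M$ it holds because $b'$ has positive distance from $D_M$. As $M$ is arbitrary, $\varphi'(b';c-b')=-\infty$.

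Now take $d_k$ from Lemma 5. Since $\pm v\in Q$, we can discard finitely many and assume $d_k\perp v$. Each $\langle d_k,\cdot\rangle$ is then positive somewhere on $\operatorname{int}C$. We may therefore choose $z_k\in\frac12\operatorname{int}C$ with $z_k\to0$, and rescale $d_k$, so that $\langle d_k,z_k\rangle=2k$. The points $z_k$ and $z_k\pm v/2$ all lie in $\operatorname{int}C\subset Y$. Define

$$\gamma:=\sum_k\max\{\langle d_k,\cdot\rangle,0\},\qquad h:=(\varphi+\gamma)^*.$$

At a point of $Y$ only finitely many terms of the closed convex function $\gamma$ are positive, and the sum of the corresponding $d_k$ is a subgradient. At $b'\in C\setminus Y$, the function $\varphi+\gamma$ either is infinite or has derivative $-\infty$ in the direction $c-b'$. Hence $\operatorname{im}\partial h=Y$. Since $\varphi+\gamma$ majorizes both $q-1$ and $q-1+\langle d_k,\cdot\rangle$, the function $h$ is finite and

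$$h(d_k+x)\le q(x)+1\quad\text{for all }k\text{ and }x.\tag{3.3}$$

Put

$$p_\pm(x):=\max_k\{\langle z_k\pm v/2,x\rangle-k\},\qquad f_\pm:=\max\{h,p_\pm\}.$$

Locally, only finitely many $k$ contribute. Let $F_\pm$ be the gradient of the Moreau envelope $f_\pm\,\square\,q$, so that $w=F_\pm(x)$ if and only if $w\in\partial f_\pm(x-w)$. These gradients are Lipschitz continuous and have strongly monotone inverses. We take $F=F_+$ and $G=F_-$.

To identify the image, observe that each element of $\partial f_\pm(x)$ belongs to $\operatorname{int}C$ or to $\partial h(x)$. Let $w=F(x)$ and $u=G(x)$. If either is in $\operatorname{int}C$, then $w+u\in2\operatorname{int}C\subset2Y$. Otherwise $w\in\partial h(x-w)$ and $u\in\partial h(x-u)$, and monotonicity gives $w=u\in Y$. So $\operatorname{im}(F+G)\subset2Y$.

Conversely, $F+G$ is the gradient of a convex function whose conjugate is $(f_+^*+q)\,\square\,(f_-^*+q)$. This conjugate is finite on $2\operatorname{int}C$, because $f_\pm^*\le\varphi+\gamma$. So the image contains $2\operatorname{int}C$.

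For $b\in Y\cap\operatorname{bd}C$, choose $x$ with $b\in\partial h(x)$ and a unit vector $\nu\in N_C(b)$. Then $b\in\partial h(x+t\nu)$ for $t\ge0$. At $x+t\nu$, the $k$th term of $p_\pm$ minus $h$ equals

$$\langle z_k\pm v/2,x\rangle-k-h(x)+t\langle\nu,z_k\pm v/2-b\rangle .$$

The coefficient of $t$ is negative for every $k$, and the remaining part is negative for all but finitely many $k$. For large $t$ we thus have $f_\pm=h$ at $x+t\nu$, whence $F_\pm(x+t\nu+b)=b$. The image is therefore $2Y$, and the case $b=0$ gives $\Phi(0)=0$.

Finally, let $w_k$ solve $w_k\in\partial p_+(d_k-w_k)$. Then $w_k-v/2$ is a convex combination of those $z_j$ whose terms attain the maximum at $d_k-w_k$. In particular $\{w_k\}$ is bounded. At $d_k-w_k$ the $k$th term equals $k+O(1)$. On the other hand, as $k\to\infty$ each fixed term remains bounded above there by Lemma 5, and so does $h$ by (3.3). Consequently $F(d_k)=w_k$ for large $k$, and the maximizing indices tend to infinity. Thus $F(d_k)\to v/2$, and in the same way $G(d_k)\to-v/2$. The points $y_k:=F(d_k)+G(d_k)$ tend to $0$, but $\Phi(y_k)\to v/2$. ∎

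Theorem 4 shows that gradients cannot produce a discontinuity at a polyhedral point. To treat such points we shall make an operator strictly monotone by removing from its domain all but one point of the set where strictness fails. We do this with a skew-symmetric saddle function, a way of generating monotone operators due to Krauss [10].

**LEMMA 6:** *Let $C$ be closed and convex with interior points, and let $0\in Z\subset\operatorname{bd}C$. Let $\rho\ge0$ be a differentiable convex function on $\mathbb R^n$ whose zero set is $Z$, and suppose that every nondegenerate segment on which $\rho$ is affine lies in $Z$. Then there is a maximal monotone, strictly monotone operator $H$ with $\operatorname{int}C\subset\operatorname{dom}H\subset C$ such that:*

*(i) $0\in H(0)$.*

*(ii) If $w\in(\operatorname{bd}C)\setminus Z$ and $\nu$ is a unit vector in $N_C(w)$, then $\nabla\rho(w)+t\nu+N_C(w)\subset H(w)$ for all large $t$.*

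*(iii) If $c\in\operatorname{int}C$, then $\langle x,w-c\rangle/\|w\|\to\infty$ as $\|w\|\to\infty$ with $x\in H(w)$.*

PROOF: For $t\ge0$ and $w,w'\in C$ define

$$\Psi(w,t):=\sqrt{\rho(w)^2+t\|w\|^4},\qquad\Gamma(w,w'):=\Psi(w',\theta(w))-\Psi(w,\theta(w')).$$

Since $\Psi(w,t)$ is the Euclidean norm of $(\rho(w),\sqrt t\,\|w\|^2)$, it is convex in $w$, and strictly so if $t>0$. It is concave and nondecreasing in $t$. Hence $\Gamma$ is continuous, each of its two summands is convex in $w'$, and $\Gamma(w,w')=-\Gamma(w',w)$. Let $H$ be empty outside $C$, and for $w\in C$ put

$$H(w):=\{x\mid\langle x,w'-w\rangle\le\Gamma(w,w')\text{ for all }w'\in C\}.$$

This is the subdifferential of $\Gamma(w,\cdot)$ at $w$, so it is nonempty on $\operatorname{int}C$. Skew symmetry shows that $H$ is monotone.

We use the following theorem of Blum and Oettli [4]. Suppose $\Gamma$ is continuous on $C\times C$ and convex in its second argument, with $\Gamma(w,w)=0$ and $\Gamma(w,w')+\Gamma(w',w)\le0$. Then for each $z$ there is $w\in C$ such that $\Gamma(w,w')+\langle w-z,w'-w\rangle\ge0$ for all $w'\in C$. In our case this says $z\in w+H(w)$, so $H$ is maximal by Minty's theorem.

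Since $\Gamma(0,w')=\rho(w')\ge0$, we have (i). For $w$ and $\nu$ as in (ii), put $t_0:=\|w\|^4/(2\rho(w))$. Concavity of the square root and (3.1) give

$$\Gamma(w,w')\ge\rho(w')-\rho(w)-t_0\theta(w')\ge\langle\nabla\rho(w)+t_0\nu,w'-w\rangle,$$

which proves (ii) for $t\ge t_0$. For (iii), use $\theta(w)\le\|w\|$ to obtain

$$\langle x,w-c\rangle\ge-\Gamma(w,c)\ge\sqrt{\theta(c)}\,\|w\|^2-\rho(c)-\sqrt{\|w\|}\,\|c\|^2 .$$

It remains to prove strictness. If $w\in Z\setminus\{0\}$ and $c\in\operatorname{int}C$, then by (3.1),

$$\Gamma(w,w+t(c-w))\le t\rho(c)-\sqrt{t\theta(c)}\,\|w\|^2 .$$

Dividing by $t$ and letting $t\downarrow0$ shows that $H(w)$ is empty.

Now suppose that $x\in H(w)$, $x'\in H(w')$, $w\ne w'$ and $\langle x-x',w-w'\rangle=0$. The two defining inequalities then force $\langle x,w'-w\rangle=\Gamma(w,w')$. Thus $\Gamma(w,\cdot)$ agrees with an affine minorant at both ends of $[w,w']$, and is affine on that segment. So is its convex summand $\Psi(\cdot,\theta(w))$. This requires $\theta(w)=0$, and then $[w,w']\subset Z$. But one of $w,w'$ is nonzero, and $H$ is empty there. Therefore $H$ is strictly monotone. ∎

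PROOF OF THEOREM 3 (conclusion): Since (a)–(c) fail, we may assume that $Y$ has interior points, $n\ge3$, and $E\subset\operatorname{bd}Y$ has positive dimension. If $Y$ is not polyhedral at $y_0$, Theorem 4 supplies the pair. Otherwise, since (d) fails, either $E$ is unbounded or $\dim E\ge2$. We describe one construction and then specialize it to these two cases.

Write $Y=2C$, and let $Z,\rho,H$ be as in Lemma 6. Let $T:\mathbb R^n\to\mathbb R^n$ be continuous, with $T(0)=0$ and with both $\nabla\rho\pm T$ monotone. Define

$$B_\pm:=2\nabla\rho\pm T+N_C,\qquad F:=(H+\nabla\rho+T)^{-1},\qquad G:=B_-^{-1}.$$

This pair is admissible, its image lies in $2C$, and $\Phi(0)=0$.

If $y\in\operatorname{int}Y$, the operator $w\mapsto F^{-1}(w)-B_-(y-w)$ is maximal monotone, since $y/2$ is interior to the domains of both terms. It is coercive by Lemma 6(iii), so it has a zero. Thus the image contains $\operatorname{int}Y$.

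For $y\in\operatorname{bd}Y$ we have the following rule:

$$y=w+u,\quad B_+(w)\cap B_-(u)\ne\emptyset,\quad w\notin Z\quad\Longrightarrow\quad y\in\operatorname{im}(F+G),\ \ \Phi(y)=w.\tag{3.4}$$

Indeed, a unit normal $\nu$ to $2C$ at $y$ is normal to $C$ at both $w$ and $u$. If $x\in B_+(w)\cap B_-(u)$, then Lemma 6(ii) shows that $x+t\nu\in F^{-1}(w)\cap G^{-1}(u)$ for large $t$.

In both cases we shall take $\rho=\sigma^2$, where $\sigma\ge0$ is convex, Lipschitz continuous, and smooth wherever it is positive. Such a $\rho$ is convex and differentiable, and it is affine on a segment only if $\sigma$ is constant there.

*Case 1: $E$ is unbounded.* Let $v$ be a unit direction of recession of $E$. Since $y_0\in\operatorname{ri}E$, we can put the origin at a point of $E$ so that $y_0$ is a positive multiple of $v$. Take

$$Z:=\mathbb R_+v,\qquad\sigma(w):=\|w\|-\langle v,w\rangle,\qquad T:=0 .$$

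If $\sigma$ is constant on a nondegenerate segment, the norm is affine there, so the segment lies on a ray from $0$. By homogeneity the constant is zero. Hence Lemma 6 applies.

For $y\in(\operatorname{bd}Y)\setminus Z$, rule (3.4) with $w=u=y/2$ gives $\Phi(y)=y/2$. For $y\in Z$ we have $0\in F^{-1}(0)\cap G^{-1}(y)$, so $\Phi(y)=0$. The image is therefore $Y$.

Since $n\ge3$, a ball about $y_0$ remains connected when the line $\mathbb Rv$ is removed, and it still meets both the interior and the exterior of $Y$. So $y_0$ is a limit of points of $(\operatorname{bd}Y)\setminus Z$. Along these points $\Phi$ tends to $y_0/2$, whereas $\Phi(y_0)=0$.

*Case 2: $\dim E\ge2$ and $Y$ is polyhedral at $y_0$.* Put $y_0=0$ and $K:=K(C,0)$. The cone $K$ contains $\operatorname{span}E$. It is generated by finitely many points of $C$, so it coincides with $C$ near $0$. Choose orthonormal $v,p\in\operatorname{span}E$, and take

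$$Z:=[-v,v],\qquad\sigma(w):=\|w-v\|+\|w+v\|-2 .$$

Off the line $\mathbb Rv$ the Hessian of $\sigma$ is positive definite. On $\mathbb Rv\setminus Z$ its kernel is $\mathbb Rv$, and $\nabla\sigma=\pm2v$. So $\nabla^2\rho=2\sigma\nabla^2\sigma+2\nabla\sigma\nabla\sigma^{\mathsf T}$ is positive definite outside $Z$. In particular $\rho$ has the property required in Lemma 6.

Let $\chi$ be smooth, compactly supported, and equal to $1$ on an open set $U\supset Z$. Put

$$T(w):=\kappa\,\chi(w)\big(\langle v,w\rangle p-\langle p,w\rangle v\big).$$

On $U$ this map is linear and skew. On the compact set $(\operatorname{supp}\chi)\setminus U$, the Hessian of $\rho$ is uniformly positive definite. Thus for small $\kappa>0$ the maps $\nabla\rho\pm T$ are monotone near every point, and hence monotone. Fix such a $\kappa$.

We claim that every $y\in2C$ can be written as $w+u$ with $B_+(w)\cap B_-(u)\ne\emptyset$, provided $C$ is first suitably dilated. If $y/2\notin\operatorname{supp}\chi$, take $w=u=y/2$. For $y/2\in K\cap\operatorname{supp}\chi$, consider

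$$V_y(w):=(2\nabla\rho+T)(w)-(2\nabla\rho-T)(y-w)$$

on the polyhedron $P_y:=K\cap(y-K)$, which contains $y/2$. This map is continuous and monotone, and

$$\langle V_y(w),w-y/2\rangle\ge2\rho(w)-4\rho(y/2)-2\|w-y/2\|\sup\|T\| .$$

As $\rho$ grows quadratically, $V_y+N_{P_y}$ has a zero $w$. Moreover $w$ and $u:=y-w$ lie in an open ball $W$ about $0$ that is independent of $y$; we take $W\supset Z$. Dilating $C$ does not change $K$ or $W$, so we may assume $C\cap W=K\cap W$. Then $W\cap\operatorname{span}E\subset\operatorname{bd}C$, and in particular $Z\subset\operatorname{bd}C$. By polyhedrality,

$$N_{P_y}(w)=N_K(w)-N_K(u)=N_C(w)-N_C(u),$$

and the claim follows.

Next we show that $w\in Z$ occurs only for $y=0$. The cone $K^\circ$ is orthogonal to $p$, and

$$B_+(sv)=B_-(-sv)=\kappa sp+K^\circ\qquad(|s|\le1).\tag{3.5}$$

If $w=sv\in Z$, then $B_-(u)$ meets $B_-(-sv)$. Since $B_-$ is the sum of $\nabla\rho$ and a monotone operator, $\rho$ is affine on $[u,-sv]$, so $u\in Z$. Now (3.5) forces $u=-sv$, and $y=0$. Rule (3.4) thus applies to every nonzero $y\in\operatorname{bd}Y$, and the image is $Y$.

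Finally take $y=\tau p\in\operatorname{bd}Y$ with $\tau>0$ small. Let $w=\Phi(y)\in W$ and $u$ be as above, and choose $x\in B_+(w)\cap B_-(u)$. Since $\kappa p\in B_+(v)\cap B_-(-v)$, monotonicity gives

$$0\le\langle x-\kappa p,w-v\rangle+\langle x-\kappa p,u+v\rangle=\tau(\langle x,p\rangle-\kappa).$$

As $N_C(w)\subset K^\circ$, it follows that $\langle2\nabla\rho(w)+T(w),p\rangle\ge\kappa$. The left side is continuous in $w$ and vanishes at $0$. So $\Phi(\tau p)$ stays away from $0=\Phi(0)$ as $\tau\downarrow0$. ∎

## 4. APPLICATION TO COMPLEMENTARITY PROBLEMS OVER CONES.

Let $C\subset\mathbb R^n$ be a closed convex cone, and let $A$ be a positive semidefinite matrix with symmetric part $S$. Consider the problem

$$0\in Ax+a+N_C(x).\tag{4.1}$$

By [14, Th. 3], the vector $s(a):=Sx$ is the same for all solutions $x$, and once it is known the solution set is described by linear and conic constraints. With $F=S$ and $G=A-S+N_C$ we have $s(a)=\Phi(-a)$, so Theorem 4 applies. We can now show that the example of Section 1 has a counterpart on every nonpolyhedral cone.

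**THEOREM 7:** *For a closed convex cone $C$, the following are equivalent:*

*(i) $C$ is polyhedral.*

*(ii) For each positive semidefinite $A$, the function $s$ is continuous on the set of $a$ for which (4.1) is solvable.*

*(iii) For each orthogonal projector $A$, the function $s$ is continuous at $0$ relative to that set.*

PROOF: Under (i), $Y=\operatorname{im}(A+N_C)$ is a finite union of polyhedral cones. Being closed and nearly convex, it is convex, and hence is itself a polyhedral cone. So Theorem 4 gives (ii). (This implication also follows from Robinson's theory of polyhedral multifunctions [15].) Clearly (ii) implies (iii).

Assume (iii), and let $A$ be the projector on a subspace $V$. Since $\operatorname{im}N_C=N_C(0)=C^\circ$, we obtain from (2.6) that

$$Y\subset V+C^\circ\subset\operatorname{cl}Y .$$

The function $\Phi$ is positively homogeneous, so its continuity at $0$ yields a constant $c$ with $\|\Phi(y)\|\le c\|y\|$ on $Y$. Given $z\in\operatorname{cl}Y$, take $y_k\to z$ in $Y$. A subsequence of $\Phi(y_k)$ converges to some $w\in V$, and $z-w\in C^\circ$. Hence $V+C^\circ=\operatorname{cl}Y$.

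Thus $V+C^\circ$ is closed for every subspace $V$; equivalently, every projection of $C^\circ$ is closed. Mirkil [12] proved that a closed convex cone with this property is polyhedral. Therefore $C^\circ$ is polyhedral, and so is $C$. ∎
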